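# How Far Must a Transmitter See? The Optimal Outage of Peak Age of Information in Dense Locally Adaptive ALOHA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much local knowledge of the topology can reduce the outage probability of peak age of information (AoI). The setting is a dense, static Poisson bipolar network with Rayleigh fading, path loss exponent $\alpha>2$, and unit-size buffers with replacement. Each transmitter chooses a time-invariant access probability from the links within distance $R$. Let $\lambda$ be the normalized density, and let the age deadline be $1+m$ times the optimal mean peak AoI, where $\lambda^{-1}\log^3\lambda\le m\le1$. We prove that, up to factors polynomial in $\lambda$, the smallest outage probability is
$$\exp\big(-\Theta(\lambda\min\{1,\ m^2(1+R)^2,\ m^2\ell(m)^2\})\big)$$
for an explicit radius $\ell(m)$. The exponent thus grows with the observed area until it saturates. With unlimited observation, its order is $m^{3/2}$ for $\alpha>4$, $m^{(2\alpha-5)/(\alpha-2)}$ for $5/2<\alpha<4$, and $1$ for $\alpha\le5/2$, against $m^2$ for plain ALOHA. The converse covers all time-invariant policies, the achieving policy is explicit, and no mean-field approximation is used.

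**Index Terms.** Poisson bipolar network, age of information, outage probability, locally adaptive ALOHA, stochastic geometry.

## I. Introduction

The age of information is the time elapsed since the newest packet held by a receiver was generated [1]. In a large static network its long-run value differs from link to link, because some receivers lie permanently in crowded places. A guarantee of freshness therefore concerns the fraction of links whose age exceeds a deadline.

Yang, Arafa, Quek and Poor [2] studied this fraction, the outage probability of peak AoI, under last-come first-serve with replacement (LCFS-R). They evaluated it for a common access probability under a mean-field approximation. Also for a common access probability, [3] bounds the spatial distribution of peak AoI, [4] optimizes its mean, and [5] treats per-link reliability constraints. A second line of work adapts the access probabilities to the geometry. Max-min fair probabilities for a given finite network solve a convex program [6], [7], and [8] obtains min-max AoI policies for a single base station. The Poisson analysis in [7], and its extension to observation windows in [9], concern proportional fairness, whose objective separates over transmitters. Window-based policies aimed at the mean age appear in [10] and [2].

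Thus [2] contains both an outage metric and a class of locally adaptive policies, but does not optimize one over the other. We ask: *how small can local adaptation make the outage probability, and how far must a transmitter see to achieve this?* We know of no earlier answer for any window size.

### A. Approach and Summary of Results

We bound the interacting buffers by two explicit systems that nearly coincide at high density. The problem then becomes one of compensating for the fluctuations of a Poisson process. All results concern time-invariant access probabilities at large density, with the other parameters fixed.

- We determine the optimal outage exponent up to constant factors, uniformly in the window radius and in the margin $m\in[\lambda^{-1}\log^3\lambda,1]$ (Theorem 1).
- We determine how far the deadline must exceed the optimal mean for the outage to be $\lambda^{-k}$, with $k>20$ fixed (Corollary 1). Any fixed window needs order $\sqrt{\lambda\log\lambda}$ slots. Up to logarithms, unlimited windows need $\lambda^{1/3}$ slots for $\alpha\ge4$, $\lambda^{(\alpha-3)/(2\alpha-5)}$ for $3<\alpha<4$, and $O(1)$ for $\alpha\le3$. In contrast, adaptation improves the mean by only $O(1)$ slots.
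- We construct a policy that attains the optimal order while keeping every access probability in $[1/(2\lambda),3/(2\lambda)]$ (Theorem 2).

The converse combines a change of measure with weights that act as the Lagrange multipliers of [6]–[8]. The policy starts by solving a linear equation driven by the density fluctuation, as in the PDE approach to random matching [11]. We localize that solution using the divisible sandpile of Levine and Peres [12].

Section II gives the model. Section III states the main result and proves the converse, Section IV constructs the policy, and Section V concludes.

## II. System Model

### A. Spatial Configuration and Physical Layer

The transmitters $X_i$ form a Poisson point process of density $\lambda$ in $\mathbb R^2$. The receivers are $y_i=X_i+re_i$, where the $e_i$ are independent uniform unit vectors. Let $\Phi$ be the set of links. We say that a link lies in a region if its transmitter does. The Palm law $\mathbb P^0$ adds a link with $X_0=0$.

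All transmitters use the same power, the path loss is $|x|^{-\alpha}$ with $\alpha>2$, and Rayleigh fading is independent across node pairs and slots. Decoding succeeds when the signal-to-interference-plus-noise ratio exceeds $\theta>0$. If $\mathcal T$ is the set of other transmitting links, link $i$ is therefore decoded with probability
$$\mu_\circ\prod_{j\in\mathcal T}(1-g_{ji}),\qquad g_{ji}=g(X_j-y_i),\qquad g(x)=\frac1{1+|x|^\alpha/(\theta r^\alpha)},\tag{1}$$
where $\mu_\circ\in(0,1]$ is the success probability against noise alone. We choose the unit of length so that $\int g=1$.

### B. Traffic and Channel Access

At the start of each slot, each transmitter independently receives a packet with probability $\xi\in(0,1]$. The packet overwrites the unit-size buffer. Transmitter $i$ is independently granted access with probability $\gamma_i$, and then transmits if it holds a packet. A decoded packet leaves the buffer. Buffers start empty.

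A *policy* is a measurable rule $\gamma_i=\eta(\Phi-X_i)\in[0,1]$. It may depend on all the parameters, but not on time. It has *range* $R\in[0,\infty]$ if $\gamma_0$ depends only on the links in the disk $B(0,R)$. Plain ALOHA has range $0$.

A policy has *range $R$ up to probability $m$* if there is an event of $\mathbb P^0$-probability at least $1-m$, determined by the links in $B(0,R)$, on which $\gamma_0$ is a function of those links. This includes stopping-set windows that leave $B(0,R)$ with probability at most $m$.

### C. Age of Information

Let $T_i(n)$ be the slot of the $n$th delivery on link $i$, and $G_i(n)$ the generation slot of that packet. As in [2], the peak AoI is
$$\hat\Delta_i=\limsup_{N\to\infty}\frac1N\sum_{n=2}^{N}\big(T_i(n)-G_i(n-1)\big),$$
and it is infinite if deliveries cease. Put $A_*=e\lambda/\mu_\circ$. The *outage at margin $m$* of a policy is
$$\mathbb P^0\big(\mathbb E^0[\hat\Delta_0\mid\Phi]>(1+m)A_*\big).$$
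Its infimum over policies of range $R$ is denoted by $\mathcal O_R(m)$.

Positive constants $c,C,\lambda_0$ depend only on $\alpha,\theta,\xi,\mu_\circ$, and $\asymp$ means equality up to such factors. We always assume $\lambda\ge\lambda_0$, and write $\langle x\rangle=1+|x|$.

## III. Analysis

This section derives a necessary condition for small outage and uses it to prove the converse. The lemmas are proved in the Appendix.

### A. Preliminaries

*1) Bounds on the interacting buffers.* Define
$$q_j=\frac{\gamma_j}{1+\gamma_j/\xi}\ge\frac{\xi\gamma_j}2,\qquad \mu_i^{\rm sat}=\mu_\circ\prod_{j\ne i}(1-\gamma_jg_{ji}).$$

**Lemma 1.** *Under every policy, almost surely,*
$$\frac{\exp\big(\sum_{j\ne i}q_jg_{ji}\big)}{\mu_\circ\gamma_i}\le\hat\Delta_i\le\frac1{\gamma_i\mu_i^{\rm sat}}+\frac2\xi.\tag{2}$$

*Proof:* See Appendix A. ∎

The next lemma explains the choice of $A_*$.

**Lemma 2.** *Every policy has $\mathbb E^0\hat\Delta_0\ge A_*-C$. The policy $\gamma_i\equiv1/\lambda$ has $\mathbb E^0\hat\Delta_0\le A_*+C$.*

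*Proof:* See Appendix B. ∎

*2) The interference kernel.* Let $K(x)=\mathbb E\,g(x+re)$, with $e$ a uniform unit vector. This is a radial probability density. We have $K\asymp g\asymp\langle x\rangle^{-\alpha}$, and $g$ is $C^2$ with $|\nabla g|+|\nabla^2g|\le Cg$. For $s\ge1$, set
$$\varepsilon(s)=\begin{cases}s^{2-\alpha},&\alpha<4,\\ s^{-2}(1+\log s),&\alpha=4,\\ s^{-2},&\alpha>4.\end{cases}$$
This function decreases from $1$ to $0$, and
$$\int K(z)\min\{1,|z|^2/s^2\}\,dz\asymp\varepsilon(s),\qquad \varepsilon(s)\ge\max\{s^{2-\alpha},s^{-2}\}.\tag{3}$$
For $0<m\le1$, define $\ell(m)\ge1$ by $\varepsilon(\ell(m))^2=m$.

### B. A Necessary Condition for Small Outage

A policy with very small outage must also work in a network that is slightly too crowded in one place. Let $\varrho\ge1$ be bounded and equal to $1$ outside a bounded set. Let $\mathbb Q^x$ be the law of the network with transmitter intensity $\lambda\varrho$ and an added link at $x$, which we index by $x$.

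**Lemma 3.** *There is a constant $C_0$ with the following property. Let $-1/2\le m\le1$, and suppose that a policy has outage at most*
$$\lambda^{-20}\exp\big(-2\lambda\|\varrho-1\|_2^2\big).\tag{4}$$
*Put $\tilde\gamma_i=\min\{\gamma_i,C_0/\lambda\}+\lambda^{-2}$ and $H(x)=\lambda\varrho(x)\,\mathbb E_{\mathbb Q^x}\tilde\gamma_x$. If $v(x)\asymp\langle x/s\rangle^{-\alpha}$ for some $s\ge1$, then*
$$\int v\log\varrho\le\Big(\log(1+m)+\frac{C'}\lambda\Big)\int v+\int\big[v(1+\log H)-H\,(K*v)\big].\tag{5}$$
*The constant $C'$ may depend on an upper bound for $\varrho$, but not on $s$, $m$ or the policy.*

*Proof:* See Appendix C. ∎

### C. Outage Probability of Peak AoI

**Theorem 1.** *Let $0\le R\le\infty$ and $\lambda^{-1}\log^3\lambda\le m\le1$, and put*
$$\Psi(m,R)=\min\{1,\ m^2(1+R)^2,\ m^2\ell(m)^2\}.$$
*Then*
$$\lambda^{-20}e^{-C\lambda\Psi(m,R)}\le\mathcal O_R(m)\le\lambda^{C}e^{-c\lambda\Psi(m,R)}.\tag{6}$$
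*The lower bound also holds for policies of range $R$ up to probability $m$.*

*Proof:* The upper bound is proved in Section IV. For the lower bound, take $\varrho=\exp(\kappa m\mathbf 1_{B(0,s)})$, with $\kappa$ a large constant. The left side of (5) is at least $c\kappa m\int v$.

Suppose we can find $v$ for which the last integral in (5) is at most $Cm\int v$, with $C$ independent of $\kappa$. Choosing first $\kappa$ and then $\lambda_0$ large makes (5) false. Hence (4) fails, and the outage is at least $\lambda^{-20}e^{-C\lambda m^2s^2}$. We find such a $v$ for two values of $s$.

*1) Arbitrary policies, $s=\ell(m)$.* Let $v_0(x)=(1+|x|^2/s^2)^{-\alpha/2}$. We claim that
$$|K*v_0-v_0|\le C\varepsilon(s)v_0.\tag{7}$$
Split $\int K(z)(v_0(x+z)-v_0(x))\,dz$ at $|z|=(s+|x|)/2$. In the inner region, $|\nabla^2v_0(x+z)|\le Cv_0(x)/(s+|x|)^2$. By symmetry of $K$ and (3), this region contributes at most $C\varepsilon(s)v_0(x)$. The outer region contributes at most
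$$Cs^{2-\alpha}v_0(x)+C(s+|x|)^{-\alpha}\int v_0\le Cs^{2-\alpha}v_0(x).$$
This proves (7).

We also have $K*v_0\ge cv_0$ and $\int K*v_0=\int v_0$. Maximizing pointwise over $H$ bounds the last integral in (5) by
$$\int v_0\log\frac{v_0}{K*v_0}\le\int\frac{(v_0-K*v_0)^2}{K*v_0}\le C\varepsilon(s)^2\int v_0.\tag{8}$$
Since $\varepsilon(s)^2=m$, this gives the term $m^2\ell(m)^2$ in $\Psi$. The outage is nonincreasing in $m$, so the case $m=1$ gives the term $1$.

*2) Finite range, $s=1+R$.* Let $D=B(0,2s)$. Start a random walk with step density $K$ at $x$, and let $v(x)$ be the expected value of $v_0$ at its first position outside $D$. Then $v=v_0$ off $D$, while $K*v=v\le1$ on $D$.

Since $\int_{|z|>a}K\asymp a^{2-\alpha}$ for $a\ge1$, there is a constant $M_0$ with
$$\int_{|z|>(M_0-2)s}K\le\frac12\int_{|z|>4s}K.$$
From any point of $D$, a step conditioned to leave $D$ therefore lands in $B(0,M_0s)$ with probability at least $1/2$. Thus $v\ge c$ on $D$, and Lemma 3 applies to $v$.

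On $D$, the last integrand in (5) is $v(1+\log H-H)\le0$. If $x\notin D$, then $\varrho=1$ on $B(x,R)$. Since $\lambda\tilde\gamma\le C_0+1$, it follows that $|H(x)-H_0|\le Cm$, where $H_0=\lambda\mathbb E^0\tilde\gamma_0$. Moreover $\int_{D^c}K*v=\int_{D^c}v$, because the two functions agree on $D$ and have the same total integral. The contribution of $D^c$ is therefore at most
$$\big[1+\log(H_0+Cm)-(H_0-Cm)\big]\int_{D^c}v\le2Cm\int v.$$
This gives the term $m^2(1+R)^2$. ∎

Table I lists the exponent for unlimited observation, together with a function used in the next corollary.

**Table I. Orders of magnitude with unlimited observation**

| Path loss | $\Psi(m,\infty)$ | $E_\alpha(\lambda)$ |
|---|---|---|
| $\alpha>4$ | $m^{3/2}$ | $\lambda^{1/3}(\log\lambda)^{2/3}$ |
| $\alpha=4$ | $m^{3/2}\log(e/m)$ | $\lambda^{1/3}$ |
| $3<\alpha<4$ | $m^{\frac{2\alpha-5}{\alpha-2}}$ | $\lambda^{\frac{\alpha-3}{2\alpha-5}}(\log\lambda)^{\frac{\alpha-2}{2\alpha-5}}$ |
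| $5/2<\alpha\le3$ | $m^{\frac{2\alpha-5}{\alpha-2}}$ | see Corollary 1(c) |
| $2<\alpha\le5/2$ | $1$ | see Corollary 1(c) |

**Corollary 1.** *Fix $k>20$, and let $A_R$ be the infimum of the deadlines that a policy of range $R$ can meet with outage at most $\lambda^{-k}$. With constants depending also on $k$:*

*(a) For every $\alpha>2$ and fixed finite $R$, $A_R-A_*\asymp\sqrt{\lambda\log\lambda}/(1+R)$ as $\lambda\to\infty$.*

*(b) For $\alpha>3$, uniformly in $0\le R\le\infty$, $A_R-A_*\asymp\sqrt{\lambda\log\lambda}/(1+R)+E_\alpha(\lambda)$.*

*(c) For $2<\alpha\le3$, $-C\le A_\infty-A_*\le C\log^3\lambda$.*

*Proof:* By (6), the target is met if $\lambda\Psi\ge C\log\lambda$ and missed if $\lambda\Psi\le c\log\lambda$. Solving for $m$ gives (a) and (b), and the solutions lie in the range allowed by Theorem 1. For $\alpha\le3$ we have $\Psi(m,\infty)\ge m$, so $m=\lambda^{-1}\log^3\lambda$ meets the target. Finally, use (5) and (8) with $\varrho\equiv1$ and let $s\to\infty$. This shows that outage at most $\lambda^{-20}$ requires $\log(1+m)\ge-C/\lambda$. ∎

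**Remark 1.** The radius $\ell(m)$ has a simple interpretation. At the optimal load, a uniform change of access probabilities has no first-order effect on age. A crowded patch of radius $s$ gains from transmitting more only because a fraction $\varepsilon(s)$ of its interference falls outside it, and the best relative gain is of order $\varepsilon(s)^2$. Patches larger than $\ell(m)$ with excess density $Cm$ therefore cannot be repaired. This resembles the optimal-fluctuation picture of band tails in disordered solids [13].

## IV. Locally Adaptive Slotted ALOHA for Outage Minimization

We seek a policy of the form $\gamma_i=(1+u(y_i))/\lambda$. For a function $F(x,y')$ of a link, define the density fluctuation $Z$ by
$$Z[F]=\frac1\lambda\sum_jF(X_j,y_j)-\int\mathbb E\,F(x,x+re)\,dx.$$
The interference load at a point $y$ is then
$$\sum_j\gamma_jg(X_j-y)=1+K*u(y)+Z\big[(1+u(y'))\,g(x-y)\big].\tag{9}$$
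By Lemma 1, we want this to be at most $1+\log(1+u(y))+cm$. To first order, this asks that $u-K*u=Z[g(x-\cdot)]$.

### A. Compensation Kernels

The next lemma solves the first-order equation within a finite range, leaving an error that is spread thinly over the window. Put
$$\omega_s(x)=s^{-2}\langle x/s\rangle^{-\alpha},\qquad\Gamma(s)=1+\frac{s^{-1/2}}{\varepsilon(s)}.$$
Note that $\Gamma(s')\le2\Gamma(s)$ for $1\le s'\le s$.

**Lemma 4.** *For each $s\ge1$ there is a radial $C^2$ function $\varphi_s\ge0$, supported in $B(0,4s)$ and with $\varphi_s(0)\ge1$, such that*
$$0\le\psi_s:=g+K*\varphi_s-\varphi_s\le C\omega_s.\tag{10}$$
*The envelope $\Theta_s(x)=\sup_{|x'-x|\le r+2}\sum_{j=0}^2|\nabla^j\varphi_s(x')|$ satisfies*
$$\Theta_s(x)\le C\Gamma(s)\langle x\rangle^{-3/2},\qquad\|\Theta_s\|_2\le C\Big(1+\log s+\frac1{s\,\varepsilon(s)}\Big).\tag{11}$$

*Proof:* See Appendix D. ∎

### B. Design of the Policy

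The first-order solution leaves a quadratic error, which can locally be much larger than $m$. We treat this error as additional interference and compensate for it again. Repeating this step with halved radii keeps the total range of order $s$.

Fix a smooth $\beta\ge0$ supported in $B(0,1)$ with $\int\beta=1$. Fix a smooth $\chi$ supported in $B(0,r+2)$ and equal to $1$ on $B(0,r+1)$. We measure the local size of a function by the Sobolev norm $[u](z)=\|\chi(\cdot-z)u\|_{H^2}$, and the local size of $Z$ by
$$d(z)^2=\iint\frac{\big|Z[\beta(x-z)e^{\mathrm i(k\cdot x+k'\cdot y')}]\big|^2}{(1+|k|^2)^2(1+|k'|^2)^2}\,dk\,dk'.$$

**Algorithm 1: Multiscale compensation.** The parameters are $s=2^J$, with $J\ge0$ an integer, and a constant $M$ fixed in Appendix E.

1. Set $u_0(y)=Z[\varphi_s(x-y)]$ and $f_1=M(d^2+[u_0]^2)$.
2. For $n=1,\dots,J$, set $s_n=2^{-n}s$, $\;u_n=\varphi_{s_n}*f_n$, and $f_{n+1}=M2^n[u_n]^2$.
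3. Set $u=\sum_{n=0}^Ju_n$. Transmitter $i$ clips $u(y_i)$ to $[-\frac12,\frac12]$, adds $1$, and divides by $\lambda$ to obtain $\gamma_i$.

The radii of dependence add up to at most $8s+C(J+1)$. The policy therefore has range at most $C_1s$ for a constant $C_1$.

Write $\|f\|_{(p)}=\sup_x\|f\|_{L^p(B(x,s))}$. The following statement is deterministic.

**Lemma 5.** *Run Algorithm 1 with $Z$ replaced by any compactly supported finite signed measure on links. There is a constant $c_1$ such that, if $\Gamma(s)^2t\le c_1$ and $\|f_1\|_{(2)}\le t/4$, then $|u|\le1/2$ and, for every $y$,*
$$K*u(y)+Z\big[(1+u(y'))g(x-y)\big]\le\log(1+u(y))+Z[\psi_s(x-y)]+\frac{Ct}s.\tag{12}$$

*Proof:* See Appendix E. ∎

**Theorem 2.** *Let $\lambda^{-1}\log^3\lambda\le m\le1$ and $s=2^J\le\min\{\ell(m),1/m\}$. Algorithm 1 has outage at most $\lambda^Ce^{-c\lambda m^2s^2}$ at margin $m$. The policy $\gamma_i\equiv1/\lambda$ satisfies the same bound with $s=1$.*

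*Proof:* See Appendix F. ∎

If $R\ge C_1$, let $s$ be the largest power of two not exceeding $\min\{R/C_1,\ell(m),1/m\}$. Otherwise use $\gamma_i\equiv1/\lambda$ and $s=1$. In both cases $m^2s^2\asymp\Psi(m,R)$, which completes the proof of Theorem 1.

**Remark 2.** The policy does not obtain its small outage by silencing links. Since $\lambda\gamma_i\in[\frac12,\frac32]$, Lemma 1 gives $\mathbb E^0\hat\Delta_0^2\le C\lambda^2$. The mean peak AoI is therefore at most $(1+m)A_*$ plus $C\lambda$ times the square root of the outage.

## V. Conclusion

In a dense Poisson network with time-invariant access probabilities, knowledge of the topology changes the optimal mean peak AoI by a bounded number of slots, but it changes the order of the outage exponent. The exponent is proportional to the observed area up to the radius $\min\{\ell(m),1/m\}$. Beyond that radius, even complete knowledge improves it only by a constant factor.

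The constants in Theorem 1 are not determined here, and the results make no numerical claim at moderate densities. Policies that change over time, such as age thresholds or the repeated exchange of buffer statistics in [2], are outside the class considered.

## Appendix

### A. Proof of Lemma 1

Condition on $\Phi$.

*Lower bound.* Give each link an auxiliary buffer, driven by the same arrivals and access decisions, that is emptied by every attempt. By induction, the true buffer is nonempty whenever the auxiliary one is. The auxiliary chains are independent and ergodic, and link $j$ attempts in its chain with frequency $\gamma_j\xi/(\xi+(1-\xi)\gamma_j)\ge q_j$.

Let $\mathcal J$ be a finite set of links other than $i$. A delivery on link $i$ requires access, and decoding against the auxiliary attempts from $\mathcal J$. By (1) and the ergodic theorem, the long-run delivery rate is at most $\mu_\circ\gamma_i\prod_{j\in\mathcal J}(1-q_jg_{ji})$. Let $\mathcal J$ increase, and use $G_i(n-1)\le T_i(n-1)$.

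*Upper bound.* In each slot, independently of the past, there is probability $\gamma_i\mu_i^{\rm sat}$ that link $i$ has access and would be decoded even if every link with access transmitted. Given the past, an inter-delivery time is therefore dominated by a sum of two geometric variables with total mean $1/\xi+1/(\gamma_i\mu_i^{\rm sat})$. This bounds the long-run average of $T_i(n)-T_i(n-1)$.

It remains to bound the average of $T_i(n)-G_i(n)$. Generate the arrivals at link $i$ from two independent Bernoulli sequences, consulting the first when the buffer is empty and the second when it is full. The occupancies and delivery times do not depend on the second sequence. Given them, the variables $T_i(n)-G_i(n)$ use disjoint parts of that sequence, and each is dominated by a geometric variable of mean $1/\xi$. The strong law completes the proof. ∎

### B. Proof of Lemma 2

For $\gamma_i\equiv1/\lambda$, the Poisson generating functional gives
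$$\mathbb E^0[1/\mu_0^{\rm sat}]=\mu_\circ^{-1}\exp\int\frac g{1-g/\lambda}=\frac e{\mu_\circ}+O(1/\lambda),$$
and (2) gives the upper bound.

For a general policy, let $W=\sum_{i\ne0}g_{0i}$. By (2) and mass transport,
$$\mathbb E^0\log(\mu_\circ\hat\Delta_0)\ge\mathbb E^0[-\log\gamma_0+q_0W].$$
The bracket is nonnegative. Since $\gamma_0\le q_0\exp(2q_0/\xi^2)$, minimizing over $q_0$ shows that it is at least $1+\log(W-2\xi^{-2})$ when $W\ge\lambda/2$. The variable $W$ has mean $\lambda$ and variance at most $\lambda$, and it is below $\lambda/2$ with probability at most $e^{-c\lambda}$. A second-order expansion of the logarithm bounds the expectation below by $1+\log\lambda-C/\lambda$. Jensen's inequality gives the claim. ∎

### C. Proof of Lemma 3

Put $I_i=\sum_{j\ne i}q_jg_{ji}$, and call link $i$ *admissible* if
$$\log(\lambda\gamma_i)-I_i\ge-1-\log(1+m).$$
By (2), an inadmissible link is in outage. Let $O$ be the outage of the policy.

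*Step 1: Change of measure.* Let $\mathcal G_x$ be the event that $B(x,1)$ contains at least $\lambda$ links, all admissible. By mass transport and Cauchy–Schwarz, the expected number of inadmissible links in $B(0,1)$ under $\mathbb P^0$ is
$$\mathbb E^0\big[\mathbf 1\{0\text{ is inadmissible}\}\,\#\{j:|X_j|\le1\}\big]\le C\lambda\sqrt O.$$
The likelihood ratio of the intensity $\lambda\varrho$ to the intensity $\lambda$ has second moment $\exp(\lambda\|\varrho-1\|_2^2)$. Cauchy–Schwarz, (4) and the Poisson lower tail now give, for every $x$,
$$\mathbb Q^x(\mathcal G_x^c)\le C\lambda^{-9/2}+e^{-c\lambda}\le\lambda^{-4}.$$

*Step 2: Truncation.* Let $U=\sum_jq_jg(X_j-x)$, which is almost surely finite. Every link $i$ in $B(x,1)$ has $cU-1\le I_i\le CU$. On $\mathcal G_x$, admissibility gives $q_i\ge ce^{cU}/\lambda$ for at least $\lambda$ such links. Hence $U\ge ce^{cU}$, which forces $U\le C$. We can thus choose $C_0$, independently of $\varrho$, so that $I_x\le\log C_0$ on $\mathcal G_x$.

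On this event,
$$\log(\lambda\tilde\gamma_x)-I_x\ge-1-\log(1+m).$$
Indeed, either $\tilde\gamma_x\ge\gamma_x$ or the left side is nonnegative. We also have $\tilde\gamma_j\le q_j+C\lambda^{-2}$ for every $j$. Off $\mathcal G_x$, use $\lambda^{-1}\le\lambda\tilde\gamma_j\le C_0+1$, Step 1 and Cauchy–Schwarz. Together these yield
$$\mathbb E_{\mathbb Q^x}\Big[\log(\lambda\tilde\gamma_x)-\sum_{j\ne x}\tilde\gamma_jg_{jx}\Big]\ge-1-\log(1+m)-\frac{C'}\lambda.\tag{13}$$

*Step 3: Weighted sum.* Put
$$h_x=\lambda\tilde\gamma_x,\qquad W_x=\frac1\lambda\sum_{i\ne x}\frac{v(X_i)}{\varrho(X_i)}\,g(x-y_i).$$
Multiply (13) by $v(x)$ and integrate. Apply the Mecke formula to each index of the double sum $\sum_{i\ne j}(v/\varrho)(X_i)\tilde\gamma_jg_{ji}$. The integrated left side becomes
$$\int\mathbb E_{\mathbb Q^x}\big[v(x)\log h_x-\varrho(x)h_xW_x\big]\,dx.\tag{14}$$
Campbell's formulas give $\mathbb EW_x=K*v(x)$ and
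$$\operatorname{Var}W_x\le C\lambda^{-1}\big(\langle\cdot\rangle^{-2\alpha}*v^2\big)(x)\le Cv(x)^2/\lambda,$$
where the last step follows by splitting the convolution at $|z|=(s+|x|)/2$.

Let $V_x=\operatorname{Var}h_x$. Since $0<h_x\le C_0+1$, we have $\mathbb E\log h_x\le\log\mathbb Eh_x-cV_x$. The integrand in (14) is thus at most
$$v\log(H/\varrho)-H\,(K*v)+v\big(C'\sqrt{V_x/\lambda}-cV_x\big).$$
The last term is at most $C'v/\lambda$, after enlarging $C'$. Rearranging gives (5). ∎

### D. Proof of Lemma 4

*Step 1: Convolution powers.* Let $p_n=K^{*n}$, and define $a_n\ge\sqrt n$ by $\varepsilon(a_n)=1/n$. We claim that
$$p_n(x)\le C(a_n+|x|)^{-2}.\tag{15}$$
For $|k|\le1$, restricting $\int(1-\cos k\cdot x)g(x)\,dx$ to $|x|\le1/|k|$ gives $1-\hat g(k)\ge c\,\varepsilon(1/|k|)$. Also $\hat g\in L^2$, and $|\hat g|$ is bounded away from $1$ outside any neighborhood of the origin. For $n\ge2$, Fourier inversion gives
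$$\|g^{*n}\|_\infty\le\int_{|k|\le1}e^{-cn\varepsilon(1/|k|)}dk+Ce^{-cn}\le Ca_n^{-2}.$$
Here we used $n\varepsilon(1/|k|)\ge(a_n|k|)^{\min\{\alpha-2,1\}}$ for $1/a_n\le|k|\le1$. The resulting bound is trivial for $n=1$.

The density $g^{*n}$ is radially nonincreasing, so $g^{*n}(x)\le1/(\pi|x|^2)$. Now $p_n(x)=\mathbb E\,g^{*n}(x+r\sum_{j\le n}e_j)$. This is at most $Ca_n^{-2}$. By Chebyshev's inequality it is also at most $C|x|^{-2}+Ca_n^{-2}n|x|^{-2}$. This proves (15).

*Step 2: A compactly supported supersolution.* Let $N=\lceil1/\varepsilon(s)\rceil$, so that $a_N\ge s$ and $N\le2s^{\alpha-2}$. The function $U=\sum_{n=1}^Np_n$ satisfies
$$\int U=N,\qquad U(x)\le C_2N|x|^{-2},\qquad K+K*U-U=p_{N+1}\le Cs^{-2}.$$
Fix a smooth radial $\chi_0$ with values in $[0,1]$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Put $b=4C_2Ns^{-2}\chi_0(\cdot/s)$. Taylor's formula and (3) give $|K*b-b|\le Cs^{-2}$.

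Let $V=U$ on $B(0,s)$ and $V=\min\{U,b\}$ elsewhere. Then $V\le U$ and $V\le b+U\mathbf 1_{B(0,s/2)}$. We bound $K+K*V-V$ as follows.

- Where $V=U$, it is at most $p_{N+1}\le Cs^{-2}$.
- Elsewhere $|x|\ge s$ and $V=b$, so it is at most $K+|K*b-b|+CNs^{-\alpha}\le Cs^{-2}$.
- For $|x|\ge4s$, it is also at most $CN|x|^{-\alpha}$, since $V$ is supported in $B(0,2s)$.

Hence $K+K*V-V\le C_3\omega_s$ everywhere.

*Step 3: The sandpile.* Starting from $o=0$, iterate the map $o\mapsto(K+K*o-C_3\omega_s)_+$. The iterates increase and stay below $V$. Their limit $o$ is radial and satisfies
$$\tilde\psi:=K+K*o-o=\min\{K+K*o,\ C_3\omega_s\}\in[0,C_3\omega_s].$$
Put $g_s=g\chi_0(\cdot/s)$ and $\varphi_s=g_s+g_s*o$. Then $\psi_s=(g-g_s)+g_s*\tilde\psi$, which gives (10).

*Step 4: The envelope.* For $j\le2$ we have $|\nabla^j\varphi_s|\le C(K+K*U)$. By (15),
$$\Theta_s(x)\le C\sum_{n\le N+1}(a_n+|x|)^{-2}.$$
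The sequence $a_n$ is regularly varying with index $\max\{1/(\alpha-2),1/2\}$. If $\alpha\le5/2$, then $a_n\ge n^2$ and the sum is at most $C\langle x\rangle^{-3/2}$. If $\alpha>5/2$, it is at most
$$\langle x\rangle^{-3/2}\sum_{n\le N+1}a_n^{-1/2}\le CNs^{-1/2}\langle x\rangle^{-3/2}.$$
Finally, $\|\Theta_s\|_2\le C\sum_{n\le N+1}a_n^{-1}$. This is at most $C(1+\log s)$ for $\alpha\le3$ and at most $CN/s$ for $\alpha>3$. ∎

### E. Proof of Lemma 5

We use the Hardy–Littlewood–Sobolev inequality [14, Theorem 4.3] in the following form: in the plane, convolution with $|x|^{-3/2}$ is bounded from $L^2$ to $L^4$ and from $L^{4/3}$ to $L^2$. Write $\Gamma=\Gamma(s)$.

*Step 1: The quadratic error.* We claim that
$$u(y)^2+\big|Z[u(y')g(x-y)]\big|\le C_4\,g*(d^2+[u]^2)(y).\tag{16}$$
Sobolev embedding gives $|u(y)|\le C[u](z)$ for $|z-y|\le1$, which handles the first term.

For the second, insert $1=\int\beta(x-z)\,dz$. Where $\beta(x-z)\ne0$, both $x$ and $y'$ lie in $B(z,r+1)$. We may therefore multiply $g(\cdot-y)$ and $u$ by $\chi(\cdot-z)$. The products have $H^2$ norms at most $Cg(z-y)$ and $[u](z)$. Fourier inversion and Cauchy–Schwarz give
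$$\big|Z[\beta(x-z)g(x-y)u(y')]\big|\le Cg(z-y)\,[u](z)\,d(z).$$
Integrating in $z$ proves (16).

Now fix $M=2C_4$. Since $[u]^2\le2\sum_{n=0}^J2^n[u_n]^2$, the right side of (16) is at most $\sum_{n=1}^{J+1}g*f_n(y)$.

*Step 2: Decay of the corrections.* We have $[u_n]\le C\Theta_{s_n}*f_n$, and $\Theta_{s_n}$ is supported in $B(0,Cs)$. By (11) and the Hardy–Littlewood–Sobolev inequality,
$$\|f_{n+1}\|_{(2)}=M2^n\big\|[u_n]\big\|_{(4)}^2\le C2^n\Gamma^2\|f_n\|_{(2)}^2.$$
If $c_1$ is small, induction gives $\|f_n\|_{(2)}\le4^{-n}t$ for $n\le J+1$.

For $1\le s'\le s$ and $f\ge0$, tiling the plane by squares of side $s'$ and applying Cauchy–Schwarz on each gives
$$\omega_{s'}*f\le C\|f\|_{(2)}/s'.\tag{17}$$
As $g\le C\omega_1$, Step 1 yields $u^2\le Ct\le Cc_1$. Hence $|u|\le1/2$ if $c_1$ is small.

*Step 3: Cancellation.* By (10),
$$Z[g(x-y)]+K*u_0(y)-u_0(y)=Z[\psi_s(x-y)],$$
$$K*u_n-u_n=\psi_{s_n}*f_n-g*f_n\qquad(1\le n\le J).$$
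Add these identities and use Step 1. The terms $g*f_n$ with $n\le J$ cancel, so the left side of (12) is at most
$$u(y)-u(y)^2+Z[\psi_s(x-y)]+\sum_{n=1}^J\psi_{s_n}*f_n(y)+g*f_{J+1}(y).$$
By (17), the last two terms total at most $C\sum_n2^n4^{-n}t/s+C4^{-J}t\le Ct/s$. Finally, $u-u^2\le\log(1+u)$ for $|u|\le1/2$. ∎

### F. Proof of Theorem 2

Put $t=\kappa_0ms$, where $\kappa_0\le1$ is a small constant, and write $\Gamma=\Gamma(s)$. The hypotheses give $ms\le1$ and $\varepsilon(s)^2\ge m$. Hence $\Gamma^2ms\le4$ and $\Gamma^2t\le4\kappa_0$. We may assume $\lambda t^2\ge\log\lambda$, since otherwise the claimed bound is trivial. Condition on $y_0$.

*Step 1: Distant links.* Take $L=\lambda^{C}$ with $C$ large, and let $T=\sum_{|X_j|>L/2}g_{j0}$. Each term is at most $1/\lambda$, and $\mathbb ET\le1$. Thus $\mathbb Ee^{\lambda T}\le e^{2\lambda}$, and $T\le3$ except with probability $e^{-\lambda}$.

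From now on, restrict $Z$ to the links in $B(0,L)$ and run Algorithm 1 with this restriction. The access probabilities in $B(0,L/2)$ are unchanged.

*Step 2: Concentration.* We use Reynaud-Bouret's inequality for Poisson processes with finite mean measure [15], which reads as follows in our normalization. Let $\mathcal F$ be a countable family of real functions with $|F|\le b$ and $\int\mathbb EF(x,x+re)^2dx\le a^2$. Then $Y=\sup_{F\in\mathcal F}|Z[F]|$ satisfies
$$\mathbb P\big(Y>2\mathbb EY+C(at+bt^2)\big)\le e^{-\lambda t^2}.\tag{18}$$
The added Palm link changes $Y$ by at most $b/\lambda\le bt^2$. So (18) also holds under $\mathbb P^0$, with $\mathbb EY$ computed without that link.

For the single function $\psi_s(x-y_0)$ we may take $a,b\le C/s$, and $\mathbb EY\le a/\sqrt\lambda\le at$. Except with probability $e^{-\lambda t^2}$, therefore,
$$|Z[\psi_s(x-y_0)]|\le Ct/s.\tag{19}$$

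*Step 3: The norm of $f_1$.* By definition, $f_1(z)=M\|Z[\Lambda_z]\|^2$, where
$$\Lambda_z(x,y')=\big(\beta(x-z)e^{\mathrm i(k\cdot x+k'\cdot y')},\ \chi(\cdot-z)\varphi_s(x-\cdot)\big).$$
This function takes values in the Hilbert space $\mathcal H$ that is the direct sum of the weighted $L^2$ space defining $d$ and $H^2$. It satisfies $\|\Lambda_z(x,y')\|\le C\Theta_s(x-z)$.

For a disk $B$ of radius $2s$, let $Y$ be the norm of $z\mapsto Z[\Lambda_z]$ in $L^4(B;\mathcal H)$, so that $\|f_1\|_{L^2(B)}=MY^2$. By duality,
$$Y=\sup_h|Z[F_h]|,\qquad F_h=\operatorname{Re}\int_B(h(z),\Lambda_z)_{\mathcal H}\,dz,$$
where $h$ runs over a countable dense subset of the unit ball of $L^{4/3}(B;\mathcal H)$. We have $|F_h|\le C\Theta_s*\|h(\cdot)\|$. By (11), the Hardy–Littlewood–Sobolev inequality gives $a\le C\Gamma$, and Hölder's inequality gives $b\le C\Gamma$.

The fourth-moment formula for compensated Poisson integrals gives
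$$\mathbb E\|Z[\Lambda_z]\|^4\le C\big(\lambda^{-2}\|\Theta_s\|_2^4+\lambda^{-3}\|\Theta_s\|_4^4\big).$$
Consequently,
$$(\mathbb EY)^2\le Cs\Big(\frac{(1+\log s)^2}\lambda+\frac1{\lambda s^2\varepsilon(s)^2}+\frac{\Gamma^2}{\lambda^{3/2}}\Big)\le\frac{Cms}{\log\lambda}.$$
For the first term we used $s\le\lambda$ and $m\ge\lambda^{-1}\log^3\lambda$. For the second we used $\varepsilon(s)^2\ge m$ and $\lambda m^2s^2\ge\log\lambda$. For the third we used $\Gamma^2\le4/(ms)\le4\sqrt\lambda$.

By (18), except with probability $e^{-\lambda t^2}$,
$$MY^2\le\frac{Ct}{\kappa_0\log\lambda}+C\Gamma^2t^2\le\frac t4,$$
provided that $\kappa_0$ is chosen small and then $\lambda_0$ large. Every disk of radius $s$ lies in a disk of radius $2s$ centered on $s\mathbb Z^2$, and only $\lambda^{C}$ of these can meet the support of $f_1$. Hence $\|f_1\|_{(2)}\le t/4$ except with probability $\lambda^Ce^{-\lambda t^2}$.

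*Step 4: Conclusion.* Outside the exceptional events, Lemma 5 applies, and no clipping occurs in $B(0,L/2)$. For the restricted $Z$, the right side of (9) is a sum over the links in $B(0,L)$ plus an integral over the complement. All its terms are nonnegative, because $1+u\ge0$. Step 1, (12) and (19) therefore give
$$\sum_{j\ne0}\gamma_jg_{j0}\le1+\log(\lambda\gamma_0)+C\kappa_0m+5/\lambda.$$
Since every $\gamma_j\le3/(2\lambda)$, the upper bound in (2) yields
$$\hat\Delta_0\le A_*\exp(C\kappa_0m+C/\lambda)\le(1+m)A_*$$
for small $\kappa_0$ and large $\lambda_0$.

For $\gamma_i\equiv1/\lambda$, take $u=0$ and $s=1$. Apply (18) to the single function $g(x-y_0)$, and conclude from (9) in the same way. ∎
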